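# An Exact Feedforward Network of Nearly Linear Size for the Fused Lasso Signal Approximator, and a Depth Lower Bound for Trend Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent projection networks solve the fused lasso signal approximator (FLSA) with a number of neurons proportional to the signal length $n$, but they reach the solution only in the limit. This paper shows that feedback can be removed at almost no cost in neurons. A feedforward ReLU network with skip connections, $O(n\log\log n)$ neurons, and depth $O(\log n)$ returns the exact solution for every real signal and all nonnegative penalties, and $n-1$ neurons are necessary. On graphs of bounded treewidth, $O(n\log^2 n)$ neurons and depth $O(\log^2 n)$ suffice. The situation changes when first differences are replaced by differences of any fixed higher order, as in trend filtering. An exact network with $s$ neurons and depth $L$ must then satisfy $(1+s/L)^L\ge 2^{\Omega(n)}$, even with arbitrary real weights. Polynomial size therefore forces depth $\Omega(n/\log n)$.**

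***Index Terms*—Exact representation, fused lasso, neural network, size–depth tradeoff, trend filtering.**

## I. Introduction

Sparse and piecewise-constant signals are commonly recovered by the fused lasso signal approximator (FLSA) [1]. Its weighted form is

$$\min_x\ \frac12\|x-y\|^2+\lambda_1\sum_{i=1}^n|x_i|+\sum_{i=1}^{n-1}\mu_i|x_i-x_{i+1}| \tag{1}$$

where $y\in\mathbb R^n$ and $\lambda_1,\mu_i\ge0$. The usual FLSA has equal $\mu_i$, and $\lambda_1=0$ gives total variation denoising [2].

Neural solvers for optimization are traditionally recurrent [3], [4]. Mohammadi [5] obtained one for (1) with only $n-1$ state neurons by composing two projections. The aim was a solver that is both compact and parallel, and the same dynamics were applied to trend filtering [6]. However, the vector field is Lipschitz, so a trajectory that starts away from equilibrium never arrives there. Unrolling iterative methods into finitely many layers is a standard way to obtain approximate solutions [7], [8]. This leaves open whether a compact network can finish the computation exactly after a few parallel steps.

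Direct algorithms solve the FLSA quickly [9], [10], but they branch and use data-dependent addresses. A ReLU network has fixed wiring, and each of its signals is continuous in the input. Hertrich and Sering [11] overcame this obstacle for maximum flows with networks of polynomial size. Recent general simulations also give polynomial size for efficiently computable piecewise-linear functions with short integer coefficients; see [12] and the work discussed there. For total variation denoising, the min–max formula of Chatterjee [13] yields an exact network, but it involves the averages over all $\Theta(n^2)$ intervals. I know of no earlier exact network of subquadratic size, even for isotonic regression.

As for lower bounds, two hidden layers can simulate every ReLU network when size is unrestricted [14]. Strong size–depth tradeoffs are known for functions constructed for that purpose [15], [16]. The closest result is that of Krishnan and Mossel [17], who prove $\text{width}^{\text{depth}}=\Omega(2^n)$ for a function whose $2^n$ values are linearly independent over $\mathbb Q$. That dimension count gives nothing for the slopes of trend filtering, which are rational. Counting linear regions does not help either: there are at most $3^n$, a number that one layer of $2n$ neurons attains. Divisibility has been used to bound the depth of networks with restricted rational weights [18]. Here it is applied to networks with arbitrary real weights.

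The paper proves three results.

1. Problem (1) has an exact network with $O(n\log\log n)$ neurons and depth $O(\log n)$, in which connections may skip layers. The number of neurons is optimal up to the factor $\log\log n$ (Theorem 1 and Proposition 1).
2. On graphs of bounded treewidth, including chains and trees, $O(n\log^2n)$ neurons and connections suffice, with depth $O(\log^2n)$ (Theorem 2).
3. For differences of any fixed order $k\ge2$, exact networks of polynomial size need depth $\Omega(n/\log n)$. Those of depth $O(\log n)$ need $2^{\Omega(n/\log n)}$ neurons (Theorem 3).

Thus two problems solved by the same recurrent architecture are far apart for exact feedforward networks.

Section II sets up the model, and Section III builds and analyzes the network. Section IV treats related problems. Section V proves the lower bound, and Section VI concludes.

## II. Feedforward Model

Write $t_+=\max(t,0)$. For $a\le b$, let $P(t;a,b)$ be the projection of $t$ onto $[a,b]$, so that

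$$P(t;a,b)=a+(t-a)_+-(t-b)_+. \tag{2}$$

Put $P_\mu(t)=P(t;-\mu,\mu)$.

*Definition 1 (Network):* A neuron computes the positive part of an affine combination of the inputs and of earlier neurons. The outputs are affine combinations of inputs and neurons. The depth is the largest number of neurons on a directed path, and a connection is a nonzero weight. Arithmetic is exact.

A sum $v$ can be stored in the two neurons $v_+$ and $(-v)_+$, after which each use of it costs two connections. A binary tree computes the maximum or minimum of $R$ numbers with $O(R)$ neurons and connections and depth $O(\log 2R)$.

It is convenient to state the optimality conditions on a graph with edge weights $\mu_{ij}\ge0$, first for $\lambda_1=0$. Let $U$ be a set of vertices and $\partial U$ the set of its outside neighbors. Fix boundary values $x_j\in[-\infty,\infty]$ for $j\in\partial U$. The *problem on $U$* minimizes $\frac12\sum_{i\in U}(x_i-y_i)^2$ plus the terms $\mu_{ij}|x_i-x_j|$ of the edges meeting $U$. A term with $x_j=\pm\infty$ is read as $\mp\mu_{ij}x_i$. The solution is unique and is characterized by the existence of flows $z_{ij}=-z_{ji}$ on these edges with

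$$x_i+\sum_j z_{ij}=y_i\quad(i\in U),\qquad |z_{ij}|\le\mu_{ij},\qquad z_{ij}=\mu_{ij}\ \text{ if }x_i>x_j. \tag{3}$$

By (3), the restriction of a solution to a subset solves the problem on that subset, with the inherited boundary values.

The term with $\lambda_1$ is restored by the output equation

$$\hat x_i=x_i-P_{\lambda_1}(x_i) \tag{4}$$

as in [19]. Indeed, $x_i-\hat x_i\in\lambda_1\partial|\hat x_i|$, and the flows remain valid because $\hat x_i>\hat x_j$ implies $x_i>x_j$. Hence $\lambda_1=0$ is assumed in the constructions.

The first lemma follows from the known relation between level sets and minimum cuts [20].

*Lemma 1:* Let one boundary value $t$ vary while the others are fixed. Then $x_i(-\infty)\le x_i(+\infty)$ for each $i\in U$, and

$$x_i(t)=P\big(t;\,x_i(-\infty),\,x_i(+\infty)\big).$$

*Proof:* Fix $\tau\in\mathbb R$ and let $S=\{j\in\partial U:x_j>\tau\}$. For a vertex set $W$, let $\mu(W)$ and $z(W)$ be the total weight and total flow of the edges that leave $W$ and meet $U$. By (3), for $T\subseteq U$,

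$$\sum_{i\in T}(\tau-y_i)+\mu(T\cup S)=\sum_{i\in T}(\tau-x_i)+\big[\mu(T\cup S)-z(T\cup S)\big]+C$$

where $C$ does not depend on $T$. The bracket is nonnegative and vanishes for $T=\{i\in U:x_i>\tau\}$. This set is therefore the smallest minimizer of the left side, so it depends on the boundary values only through $S$.

Put $a=x_i(-\infty)$ and $b=x_i(+\infty)$. The inequality $x_i(t)>\tau$ is thus equivalent to $b>\tau$ when $\tau<t$, and to $a>\tau$ when $\tau\ge t$. If $b<t<a$, the choices $\tau=b$ and $\tau=t$ contradict each other. Hence $a\le b$, and the two equivalences describe $P(t;a,b)$. ■

Now return to the chain, and write $z_i=z_{i,i+1}$.

*Definition 2 (Profile):* For signs $a,b$, let $x^{ab}$ solve the problem on an interval $I$ with left boundary value $a\infty$ and right boundary value $b\infty$. These four vectors form the profile of $I$.

The profile of $\{i\}$ consists of the numbers $y_i\pm\mu_{i-1}\pm\mu_i$. By Lemma 1, the solution for any boundary values $t$ and $t'$ is obtained from the profile by consecutive projections:

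$$x_i=P\big(t;\ P(t';x_i^{--},x_i^{-+}),\ P(t';x_i^{+-},x_i^{++})\big). \tag{5}$$

The boundary values will be found from the dynamic programming recursion of [10]. For $I=\{i_0,\dots,i_1\}$, define

$$f_{i_0-1}=\zeta,\qquad f_i=P_{\mu_i}(f_{i-1}+y_i-\tau),\qquad f_I(\zeta,\tau)=f_{i_1}.$$

*Lemma 2:* Let $\nu=\mu_{i_0-1}$, fix a sign $a$, and put $l_i=x_i^{a-}$ and $h_i=x_i^{a+}$.

1. For the boundary values $a\infty$ and $\tau$, the flow $z_{i_1}$ equals
$$f_I(a\nu,\tau)=a\nu+\sum_{i\in I}\big(y_i-P(\tau;l_i,h_i)\big). \tag{6}$$
2. For $i<i_1$, the interval $[l_i,h_i]$ is a point or is contained in $[l_{i+1},h_{i+1}]$.
3. For $|\zeta|\le\nu$,
$$f_I(\zeta,\tau)=P\Big(\zeta+\sum_{i\in I}(y_i-\tau);\ f_I(-\nu,\tau),\ f_I(\nu,\tau)\Big). \tag{7}$$

*Proof:* Take $\zeta=a\nu$. Each $f_i$ is continuous and nonincreasing in $\tau$, so $\phi_i(\tau)=f_{i-1}(\tau)+y_i-\tau$ is a decreasing bijection of $\mathbb R$. Thus $f_i=\phi_i\circ\pi_i$, where $\pi_i$ projects onto $\phi_i^{-1}([-\mu_i,\mu_i])$.

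Set $x_{i_1+1}=\tau$, $x_i=\pi_i(x_{i+1})$, and $z_i=f_i(x_{i+1})$. Then $z_i=\phi_i(x_i)=z_{i-1}+y_i-x_i$. Moreover, $z_i=\mu_i$ if $x_i>x_{i+1}$, and $z_i=-\mu_i$ if $x_i<x_{i+1}$. Hence (3) holds. Summing over $I$ and using Lemma 1 gives (6).

The range of $x_i$ as $\tau$ varies is $[l_i,h_i]$. It equals $\pi_i([l_{i+1},h_{i+1}])$, which proves the second claim.

As a function of $\zeta$, the map $f_I$ is a composition of translations and projections onto intervals. It is therefore $\pi(\zeta+\sum_I(y_i-\tau))$ for a single such projection $\pi$. Since $\pi(v)=P(v;\pi(v_1),\pi(v_2))$ whenever $v_1\le v\le v_2$, (7) follows. ■

Reversing the chain gives the mirror image of Lemma 2.

## III. Exactness and Size Analysis

The network merges the profiles of short intervals into profiles of longer ones. Merging polynomially many intervals at once leaves only $O(\log\log n)$ levels, a schedule familiar from parallel convex hull algorithms [21]. The difficulty is that each level must perform many searches in the same data, continuously and with $O(n)$ neurons in total. Lemmas 3–7 provide these operations.

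*Lemma 3 (Division):* Given $v\ge0$ and $w=\sigma v$ for an unknown $\sigma\in\{1,\dots,S\}$, a network of constant depth with $O(\sqrt S)$ neurons and $O(S)$ connections computes $v/\sigma$.

*Proof:* Let $Q=\lceil\sqrt S\rceil$, and write $\sigma=j^*Q+k^*$ with $0\le j^*<Q$ and $1\le k^*\le Q$. For an integer $h$, the number

$$t_h(w)=(w-hv)_+-(w-(h+1)v)_+$$

is $v$ if $\sigma>h$ and zero otherwise. Thus $e_j=t_{jQ}(w)-t_{(j+1)Q}(w)$ is $v$ for $j=j^*$ and zero otherwise. Put $w'=w-Q\sum_jje_j=k^*v$. Likewise, $e'_k=t_{k-1}(w')-t_k(w')$ is $v$ for $k=k^*$ and zero otherwise. Hence

$$\frac v\sigma=\sum_{k=1}^Q\min\Big(e'_k,\ \sum_{j=0}^{Q-1}\frac{e_j}{jQ+k}\Big).\qquad ■$$

The next lemma serves $R$ requests to a table while spending only a constant number of neurons on each entry, apart from a compressed copy. It adapts the count-min sketch [22], with hash functions from the superimposed codes of [23].

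*Lemma 4 (Simultaneous Reading):* The inputs are a nonnegative $M\times g$ table $(d_{ki})$ and $R$ nonnegative vectors $u^q\in\mathbb R^M$, each with at most one nonzero entry. All the numbers $\sum_k\min(u^q_k,d_{ki})$ can be computed with $O(Mg+R^3g\sqrt M)$ neurons, $O(R^3Mg)$ connections, and depth $O(\log 2R)$.

*Proof:* Take a prime $p$ with $\max(R,\sqrt M)\le p=O(R\sqrt M)$. Label the rows by distinct pairs $(k_1,k_2)\in\mathbb F_p^2$, and put $\chi_j(k)=k_1+jk_2$ for $0\le j<R$. Two different rows have the same value of $\chi_j$ for at most one $j$. Compute

$$d'_{ki}=\min\Big(d_{ki},\sum_qu_k^q\Big),\qquad B_{jbi}=\sum_{\chi_j(k)=b}d'_{ki},\qquad U^q_{jb}=\sum_{\chi_j(k)=b}u^q_k$$

and output

$$\min_j\ \sum_{b\in\mathbb F_p}\min(U^q_{jb},B_{jbi}). \tag{8}$$

If $u^q=0$, this is zero. Otherwise, let $u$ be the nonzero entry of $u^q$, in row $k$. The sum in (8) is

$$\min(u,B_{j,\chi_j(k),i})\ \ge\ \min(u,d'_{ki})=\min(u,d_{ki}).$$

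At most $R-1$ other rows of $d'$ are nonzero. For some $j$, none of them collides with $k$, and then equality holds.

The construction has $O(Mg+R^2pg)$ neurons and $O(RMg+R^2M+R^2pg)$ connections. Only the outer minimum needs more than constant depth. ■

Selecting the part of a sorted list that contains a given point is a discontinuous operation. The following substitute is continuous, because its request shrinks to zero as the point approaches an end of that part.

*Lemma 5 (Windows):* The inputs are a list $c_0\le\dots\le c_{Mg}$ and $R$ pairs $\alpha\le\beta$ such that no $c_{kg}$ lies in $(\alpha,\beta)$. For each pair, put

$$u_k=\big(\min(\beta-c_{kg},\ c_{(k+1)g}-\alpha)\big)_+,\qquad 0\le k<M.$$

At most one $u_k$ is positive. A network computes, for each pair, the $u_k$ and numbers $\xi_i,\eta_i$ $(1\le i\le g)$ with the following property. If $u_k>0$, then

$$\xi_i\le(\beta-c_{kg+i})_+,\qquad \eta_i\le(c_{kg+i}-\alpha)_+ \tag{9}$$

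and one of these two inequalities is an equality for all $i$. The network has $O(Mg+RM+R^3g\sqrt M)$ neurons, $O(R^3Mg)$ connections, and depth $O(\log2R)$.

*Proof:* If $u_k,u_{k'}>0$ with $k<k'$, then $\alpha<c_{(k+1)g}\le c_{k'g}<\beta$, contrary to the assumption.

Apply Lemma 4 to the tables $c_{kg+i}-c_{kg}$ and $c_{(k+1)g}-c_{kg+i}$, and subtract the results from $\sum_ku_k$. If $u_k>0$, this gives

$$\xi_i=(u_k+c_{kg}-c_{kg+i})_+,\qquad \eta_i=(u_k-c_{(k+1)g}+c_{kg+i})_+.$$

The claims follow because $u_k$ is the smaller of $\beta-c_{kg}$ and $c_{(k+1)g}-\alpha$. ■

For a sorted list $c_1\le\dots\le c_m$, define

$$A_c(\tau)=\sum_{i=1}^m(\tau-c_i)_+.$$

Whenever further entries are needed, set $c_0=c_1$ and $c_i=c_m$ for $i>m$.

*Lemma 6 (Evaluation):* Given a sorted list $c$ of length $m$ and $R$ points, a network evaluates $A_c$ at all of them with $O(m+R^3m^{3/4})$ neurons, $O(R^3m)$ connections, and depth $O(\log2R)$.

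*Proof:* Take $M=g=\lceil\sqrt m\rceil$. It suffices to treat the list extended to length $Mg$ and then subtract $(Mg-m)(\tau-c_m)_+$. Apply Lemma 5 with $\alpha=\beta=\tau$, and let

$$X_k=\sum_{i=1}^g(\tau-c_{kg+i})_+,\qquad Y_k=\sum_{i=1}^g(c_{kg+i}-\tau)_+.$$

The difference $d_k=X_k-Y_k=g\tau-\sum_ic_{kg+i}$ is linear, and its sum over $i$ is stored once for all points. Since $X_k=(d_k)_++\min(X_k,Y_k)$, it remains to check that

$$\min(X_k,Y_k)=\min\Big\{gu_k,\ \max\Big(0,\ \sum_i\xi_i-(d_k)_+,\ \sum_i\eta_i-(-d_k)_+\Big)\Big\}.$$

If $u_k=0$, both sides vanish. If $u_k>0$, the inner maximum equals $\min(X_k,Y_k)$ by (9) and its equality case, and this value is at most $gu_k$. These formulas add $O(RM)$ neurons, and $A_c(\tau)=\sum_kX_k$ for the extended list. ■

*Lemma 7 (Simultaneous Roots):* Let $K\ge2$. The inputs include $\Lambda\le K$ sorted lists of length at most $m$. Consider at most $K$ functions

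$$H(\tau)=\sigma_0\tau+\kappa+\sum\pm A_c(\tau)$$

each involving at most four of the lists. The integer $\sigma_0$, the signs, and the choice of lists are fixed, while $\kappa$ is an input. Suppose that all slopes of each $H$ lie in $\{1,\dots,Km\}$, and put $T=1+\log m/\log K$. Then a network computes all the roots with

$$O\big(T(\Lambda m+K^7m^{3/4})\big)\ \text{neurons},\qquad O(TK^7m)\ \text{connections},\qquad\text{depth } O(T\log K).$$

*Proof:* Given a finite set of test points $t$ for $H$, define

$$\alpha=\max_t\big(t-H(t)_+\big),\qquad \beta=\min_t\big(t+(-H(t))_+\big). \tag{10}$$

The root lies in $[\alpha,\beta]$ because the slopes are at least one. A test point with $H(t)\le0$ satisfies $t\le\alpha$, and one with $H(t)\ge0$ satisfies $t\ge\beta$. Thus no test point lies in $(\alpha,\beta)$. If the ends of a previous bracket are tested, the new bracket is contained in it.

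For $j=\lceil\log_Km\rceil,\dots,0$, we construct a bracket whose interior contains no entry $c_i$ with $K^j\mid i$, from any list of $H$. For the first value of $j$, test zero and the first and last entries of these lists.

To pass from $j$ to $j-1$, apply Lemma 5 to each sublist $(c_{iK^{j-1}})_i$, with $g=K$ and $M=\lceil m/K^j\rceil$. The pairs are the brackets of the functions that use the list. If a sublist entry lies in $(\alpha,\beta)$, the corresponding $u_k$ is positive. By the equality case of (9), that entry is among the numbers $\beta-\xi_i$ and $\alpha+\eta_i$. Test all these numbers together with $\alpha$ and $\beta$, evaluate $H$ by Lemma 6, and apply (10).

Each function has at most $8K+2$ test points, so each list is evaluated at $O(K^2)$ points. Also, $KM\le m+K$. One round therefore costs $O(m+K^6m^{3/4})$ neurons and $O(K^6m)$ connections per list, and it has depth $O(\log K)$. There are $O(T)$ rounds.

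At $j=0$, the function $H$ is affine on $[\alpha,\beta]$, say with slope $\sigma$. Put $v=-H(\alpha)\ge0$. The point $\alpha'=\alpha+v/(Km)$ lies between $\alpha$ and the root, so

$$Km\big(H(\alpha')-H(\alpha)\big)=\sigma v.$$

Two more evaluations and Lemma 3 give the root $\alpha+v/\sigma$ within the stated bounds. ■

*Lemma 8 (Merging):* Let $r,m\ge2$. Let an interval $J$ of length $rm-1$ consist of $r$ intervals of length $m-1$, separated by $r-1$ single vertices. Put $T=1+\log m/\log r$. From $y$, $\mu$, and the profiles of these $2r-1$ pieces, a network computes the profile of $J$ with

$$O\big(T(rm+r^{21}m^{3/4})\big)\ \text{neurons},\qquad O(Tr^{21}m)\ \text{connections},\qquad\text{depth }O(\log rm).$$

*Proof:* First, (6) is expressed through sorted lists without a sorting network. In the notation of Lemma 2, the widths $\gamma_i=h_i-l_i$ are nondecreasing. Compute

$$\theta=l_{i_1}+\sum_{i=i_0+1}^{i_1}P(l_{i-1}-l_i;\,0,\,\gamma_i-\gamma_{i-1}),\qquad l_i'=P(l_i;\theta-\gamma_i,\theta),\qquad h'_i=l'_i+\gamma_i.$$

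Suppose that some width is positive, and let $i^*$ be the first such index. The intervals from $i^*$ on are nested. The summands with $i>i^*$ therefore equal $l_{i-1}-l_i$. The summand at $i^*$, if present, lies in $[0,\gamma_{i^*}]$, and the earlier ones vanish. Hence $\theta\in[l_{i^*},h_{i^*}]$.

It follows that $(l'_i,h'_i)=(l_i,h_i)$ when $\gamma_i>0$, while $l'_i=h'_i=\theta$ when $\gamma_i=0$. In all cases, $l'$ is nonincreasing and $h'$ is nondecreasing. Reading $l'$ backward and using (2) gives

$$\sum_iP(\tau;l_i,h_i)=\sum_il_i+A_{l'}(\tau)-A_{h'}(\tau). \tag{11}$$

Doing this for every piece, both signs, and both directions yields at most $16r$ sorted lists. It takes constant depth and $O(rm)$ neurons and connections.

Next, fix boundary signs for $J$ and a separating vertex $p$. Apply Lemma 2 to the parts of $J$ on the two sides of $p$. The flows into $p$ are $F(x_p)$ and $F'(x_p)$, where $F$ is the function (6) for the left part and $F'$ is its mirror image for the right part. Thus $x_p$ is the unique root of

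$$\tau-y_p-F(\tau)-F'(\tau).$$

Let $I_1,\dots,I_q$ be the pieces to the left of $p$. Let $\nu_j$ be the weight of the left boundary edge of $I_j$, and let $a$ be the left boundary sign of $J$. Define

$$E_0^-(\tau)=a\nu_1+\sum_{i\in J,\ i<p}(y_i-\tau),\qquad E_j^\pm(\tau)=f_{I_j}(\pm\nu_j,\tau)+\sum_{\max I_j<i<p}(y_i-\tau).$$

By (7), $F$ is obtained by projecting $E_0^-$ successively onto $[E_1^-,E_1^+],\dots,[E_q^-,E_q^+]$. Induction on the number of projections gives

$$F=\max_{0\le j\le q}\ \min(E_j^-,E_{j+1}^+,\dots,E_q^+). \tag{12}$$

This expression involves at most $4r$ functions $E$. There is a similar expression for $F'$ in at most $4r$ functions $E'$.

Let $t(E,E')$ be the root of $\tau-y_p-E(\tau)-E'(\tau)$. By (6) and (11), this function has the form required in Lemma 7, with integer slopes between $1$ and $|J|$. Over all separators and boundary signs, there are at most $64r^3$ such functions. Lemma 7 with $K=64r^3$ and $\Lambda\le16r$ computes their roots.

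The inequality $x_p>\tau$ is equivalent to $F(\tau)+F'(\tau)>\tau-y_p$. Likewise, $t(E,E')>\tau$ is equivalent to $E(\tau)+E'(\tau)>\tau-y_p$. Hence $x_p$ results from the array $t(E,E')$ by applying the max–min expression for $F'$ in the second argument and then (12) in the first. For all separators, this takes $O(r^4)$ neurons and depth $O(\log r)$. Finally, (5) gives the remaining coordinates with $O(rm)$ neurons. ■

*Theorem 1:* Fix $\varepsilon>0$. For every $n\ge4$, there is a network that maps every $y\in\mathbb R^n$, $\lambda_1\ge0$, and $\mu\ge0$ to the exact solution of (1). It has

$$O(n\log\log n)\ \text{neurons},\qquad\text{depth }O(\log n),\qquad O(n^{1+\varepsilon})\ \text{connections}$$

with constants depending only on $\varepsilon$. Its weights are rationals with $O(\log n)$ bits.

*Proof:* Add vertices joined by edges of weight zero, so that the length is one less than a power of two and both boundary edges have weight zero. This at most doubles $n$. Let $\delta=\min(\varepsilon/21,1/100)$.

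For an interval of length $N-1$, where $N=2^e$ and $e\ge2$, apply Lemma 8 with $r=2^{\lceil\delta e\rceil}$ and $m=N/r$. Compute the profiles of its pieces recursively. Since $N^\delta\le r\le2N^\delta$, we have $T\le1/\delta$ and $r^{21}m^{3/4}=O(N)$. The merge thus has $O(N)$ neurons, $O(N^{1+\varepsilon})$ connections, and depth $O(e)$.

At the next level, $e$ is replaced by a number at most $(1-\delta)e$. There are therefore $O(\log\log n)$ levels, each with $O(n)$ neurons, and their depths sum to $O(\log n)$. A level has $O(nN^\varepsilon)$ connections. The values of $N$ are distinct powers of two, so these counts sum to $O(n^{1+\varepsilon})$.

Apply (4) to any vector of the final profile. Every weight used above is an integer or the reciprocal of an integer, of size polynomial in $n$. ■

If all neurons are updated synchronously, this network reaches the exact solution from any initial state after $O(\log n)$ updates. Also, each merge contains only a bounded number of successive maxima and minima. If a maximum of many numbers counts as one layer, as in max-pooling, the depth is $O(\log\log n)$.

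*Proposition 1:* For fixed $\lambda_1\ge0$ and $\mu_i>0$, every exact network for (1) has at least $n-1$ neurons.

*Proof:* With $s$ neurons, the output is an affine function of $y$ plus a vector in a fixed subspace of dimension at most $s$. Any two Jacobians thus differ by a matrix of rank at most $s$. By (3) and (4), the Jacobian of the solution is the identity near a large, steeply increasing signal. It is $\mathbf 1\mathbf 1^T/n$ near a large constant signal. The difference has rank $n-1$. ■

## IV. Extension to Other Problems

Theorem 1 includes weighted total variation denoising. It also covers the one-sided penalty

$$\lambda\sum_i(x_i-x_{i+1})_+=\frac\lambda2\sum_i|x_i-x_{i+1}|+\frac\lambda2(x_1-x_n)$$

because the linear term can be absorbed into $y$. For isotonic regression, the multipliers are partial sums of $y-x$, and $\|y-x\|\le\|y\|$. They are thus at most $n\|y\|_1$, and the one-sided penalty with $\lambda=n\|y\|_1$ gives the isotonic fit exactly. This value of $\lambda$ costs $O(n)$ neurons, so the bounds of Theorem 1 hold for isotonic regression as well.

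For the graph fused lasso, the last sum in (1) runs over the edges of a fixed graph. The next theorem also shows that, on a chain, the number of connections can be made $O(n\log^2n)$.

*Theorem 2:* On a graph with $n\ge2$ vertices and treewidth at most $w$, where $w\ge1$, the fused lasso has an exact network with $2^{O(w)}n\log^2n$ neurons and connections and depth $O(w\log^2n)$. The signal and all nonnegative penalties are inputs.

*Proof:* The graph has a rooted tree decomposition of height $O(\log n)$ whose bags have at most $3w+3$ vertices [24]. Order the vertices by the depth of their highest bags. Starting with the components of the graph, split each connected set $U$ by deleting its first vertex $v$ and taking the components of $U\setminus\{v\}$.

The bags meeting $U$ form a subtree, whose top is the highest bag $B$ of $v$. A vertex of $\partial U$ occurs in this subtree. It also precedes $v$, so it occurs in a bag no deeper than $B$, and hence in $B$. Thus $|\partial U|\le3w+2$. Along a branch of the recursion, $B$ moves only downward and stays the same for at most $3w+3$ steps. The recursion therefore has $O(w\log n)$ levels.

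For each $U$, compute the solutions for all $2^{|\partial U|}$ assignments of $\pm\infty$ to its boundary. Fix one assignment. By Lemma 1, $x_i=P(x_v;l_i,h_i)$ for $i\in U\setminus\{v\}$, where $l_i$ and $h_i$ have been computed for the component containing $i$. Summing (3) over $U$ shows that $x_v$ solves

$$\tau+\sum_{i\in U\setminus\{v\}}P(\tau;l_i,h_i)=\sum_{i\in U}y_i+\sum_{i\in U,\ j\in\partial U}\operatorname{sign}(x_j)\,\mu_{ij}.$$

Let $m=|U|$. Sort the $l_i$ and the $h_i$ separately, using comparator networks of size $O(m\log2m)$ and depth $O(\log2m)$ [25]. By (2), Lemma 7 applies with $K=2$. It finds $x_v$ with $O(m\log2m)$ neurons and connections and depth $O(\log2m)$. Projections then give the other coordinates.

The sets on one level are disjoint. Summing over the levels and assignments, and applying (4), proves the theorem. ■

## V. Complexity of Exact Trend Filtering

Fix $k\ge2$. Let $D\in\mathbb R^{(n-k)\times n}$ have as rows the shifts of the vector $\omega$ with $\omega_i=(-1)^i\binom ki$, $0\le i\le k$. For fixed $\lambda>0$, trend filtering computes

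$$x(y)=\arg\min_x\ \frac12\|x-y\|^2+\lambda\|Dx\|_1. \tag{13}$$

The case $k=2$ is the one treated in [5] and [6].

The FLSA averages over fused groups, so its slopes have denominators at most $n$. This is why Lemma 3 sufficed. For (13), exponentially many primes will be shown to occur in the denominators. The first lemma shows that real weights cannot supply them cheaply.

*Lemma 9:* Consider a scalar-output network with real weights, $s$ neurons, and depth $L\ge1$, and put $Q=(1+s/L)^L$. Suppose that its partial derivative in one fixed input takes the rational values $q_1,\dots,q_t$ on nonempty open sets, and that their reduced denominators are at most $N$. Then $q_1,\dots,q_t$ have a common denominator at most $(QN)^Q$.

*Proof:* Assign each neuron to a layer according to the longest path of neurons ending at it. Let layer $j$ contain $s_j$ neurons. A path from the chosen input to the output uses at most one neuron per layer. The number of such paths is thus at most $\prod_j(1+s_j)\le Q$. Let $W$ be the vector of the products of the weights along these paths.

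By treating the neurons in order, shrink each open set until every preactivation is either positive throughout or nonpositive throughout. The chain rule then gives $q_j=b_j^TW$, where $b_j$ is the zero–one vector indicating the active paths.

Relabel so that $b_1,\dots,b_\rho$ is a basis for the span of the $b_j$. Then $\rho\le Q$. Let $\Delta$ be a nonzero $\rho\times\rho$ minor of this basis, so that $|\Delta|\le Q^Q$. By Cramer's rule, every $\Delta b_j$ is an integer combination of $b_1,\dots,b_\rho$. Hence $\Delta q_j$ is the same combination of $q_1,\dots,q_\rho$. The product of $|\Delta|$ and the denominators of these $\rho$ numbers is the required common denominator. ■

For a set $Z$ of rows of $D$, let $\Pi_Z$ be the orthogonal projector onto $\ker D_Z$.

*Lemma 10:* For every $Z$, the map (13) has Jacobian $\Pi_Z$ on a nonempty open subset of the cube $\|y\|_\infty<(2^k+1)\lambda$. The same holds for the least squares fit under the constraint $Dx\ge0$.

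*Proof:* Since $D$ has full row rank, the conditions $\|x\|_\infty<\lambda$ and $(Dx)_j>0$ for $j\notin Z$ define a nonempty relatively open subset of $\ker D_Z$. Take $z_j=\lambda$ for $j\notin Z$ and $|z_j|<\lambda$ for $j\in Z$. The optimality conditions show that each such $x$ solves (13) for $y=x+D^Tz$.

These points $y$ lie in the cube. They fill an open set, because $\mathbb R^n=\ker D_Z\oplus\operatorname{range}D_Z^T$. On this set, $x-\Pi_Zy$ is constant.

For the constrained problem, take $z_j=0$ outside $Z$ and $-\lambda<z_j<0$ on $Z$. ■

The next statement is quoted from Salehi Golsefidy and Varjú [26, Theorems 1 and A]. It combines strong approximation with their extension of the expansion theorem of Bourgain and Gamburd [27].

*Lemma 11 [26]:* Let $T_1,T_2\in\mathrm{SL}_2(\mathbb Q)$ generate a Zariski-dense subgroup. There is $\eta>0$ such that the following holds for all sufficiently large primes $p$. The reductions of $T_1$ and $T_2$ generate $\mathrm{SL}_2(\mathbb F_p)$. In the Cayley graph of $T_1^{\pm1},T_2^{\pm1}$, every set $X$ containing at most half of the vertices has at least $\eta|X|$ boundary edges.

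*Lemma 12:* There are positive constants $c_1$, $C$, and $p_0$, depending only on $k$, with the following property. For every prime $p$ with $p_0\le p\le2^{c_1n}$, some $(\Pi_Z)_{nn}$ has a reduced denominator that is divisible by $p$ and is at most $2^{Cn}$.

*Proof:* Choose indices $1\le n_0<\dots<n_h=n$ whose gaps are $k$ or $k+1$. Let $Z$ consist of the rows supported within one of the segments $[n_{j-1},n_j]$. We use the identity

$$1/(\Pi_Z)_{nn}=\min\{\|x\|^2:\ D_Zx=0,\ x_n=1\}. \tag{14}$$

Consider one segment, and put $\gamma_0=\binom{2k}k$. For gap $k$, the only constraint vector is $\omega$, with squared norm $\gamma_0$. For gap $k+1$, the constraints are spanned by $(\omega,0)\pm(0,\omega)$. By Vandermonde's identity, their squared norms are

$$\gamma_1=\frac{2\gamma_0}{k+1},\qquad \gamma_2=\frac{2(2k+1)\gamma_0}{k+1}.$$

Each of these vectors has first entry one and is even or odd under reflection of the segment. The last two have opposite parities. Since $k\ge2$, we have $2<\gamma_1<\gamma_0<\gamma_2$.

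Take an even or odd vector with first entry one. If it must be orthogonal to a constraint vector of the same parity and squared norm $\gamma$, the least squared norm of its interior is $4/(\gamma-2)$. If there is no constraint of that parity, the least value is zero. Put $\varphi(\gamma)=1+4/(\gamma-2)$. Splitting a vector with end values $a,b$ into its even and odd parts gives, on the segment,

$$\min\Big(\|x\|^2-\frac{a^2+b^2}2\Big)=\frac A4(a+b)^2+\frac B4(a-b)^2 \tag{15}$$

where $\{A,B\}=\{1,\varphi(\gamma_0)\}$ for gap $k$, and $\{A,B\}=\{\varphi(\gamma_1),\varphi(\gamma_2)\}$ for gap $k+1$. In both cases, $A$ and $B$ are distinct positive rationals. The product $AB$ is strictly larger in the second case.

Let $(e_j+1)/2$ be the minimum of $\sum_{i\le n_j}x_i^2$ under the constraints of the first $j$ segments and $x_{n_j}=1$. Then $e_0=1$. With $S=(A+B)/2$, (15) yields

$$e_j=\min_a\Big(e_{j-1}a^2+\frac A2(a+1)^2+\frac B2(a-1)^2\Big)=\frac{Se_{j-1}+AB}{e_{j-1}+S}.$$

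The two gaps thus act as fractional linear maps, with matrices $T_1,T_2$ of the form

$$\frac2{|A-B|}\begin{pmatrix}S&AB\\1&S\end{pmatrix}\in\mathrm{SL}_2(\mathbb Q).$$

Every product $W$ of $h\le(n-1)/(k+1)$ of these matrices arises from some choice of gaps. If $W(1,1)^T=(u,v)^T$, then $u,v>0$, and (14) gives

$$(\Pi_Z)_{nn}=\frac{2v}{u+v}. \tag{16}$$

Clearing the fixed denominators of $T_1$ and $T_2$ shows that the denominator of (16) is at most $2^{Cn}$.

Each $T_i$ has trace greater than two and eigenvectors $(\pm\sqrt{AB},1)^T$. The Zariski closure of its powers is therefore a one-dimensional torus. The two tori have no common eigenvector, since the products $AB$ differ. A proper connected algebraic subgroup of $\mathrm{SL}_2$ is solvable and fixes a line over $\mathbb C$, so it cannot contain both tori. Hence Lemma 11 applies.

Only products without inverses are available here. However, $|T_i^{-1}X\setminus X|=|T_iX\setminus X|$ for every $X\subseteq\mathrm{SL}_2(\mathbb F_p)$. Lemma 11 therefore implies

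$$|X\cup T_1X\cup T_2X|\ge(1+\eta/4)|X|$$

whenever $X$ contains at most half of the group. The products of $O(\log p)$ factors thus form a set $X$ containing more than half of the group. For every group element $g$, the sets $gX^{-1}$ and $X$ intersect. Hence every element is a product of $O(\log p)$ factors $T_1,T_2$.

Choose such a product with $(u,v)\equiv(-1,1)\pmod p$. It fits into the signal when $p\le2^{c_1n}$ and $c_1$ is small enough. For odd $p$, the numerator $2v$ of (16) is a unit modulo $p$, whereas the positive number $u+v$ vanishes modulo $p$. Thus $p$ divides the reduced denominator. ■

*Theorem 3:* For each $k\ge2$, there is $c>0$ such that the following holds for all sufficiently large $n$ and all $\lambda>0$. Suppose that a network with arbitrary real weights, $s$ neurons, and depth $L\ge1$ computes the last coordinate of (13) exactly on the cube $\|y\|_\infty\le(2^k+1)\lambda$. Then

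$$(1+s/L)^L\ \ge\ 2^{cn}. \tag{17}$$

The same bound holds for the least squares fit under $Dx\ge0$, which is convex regression when $k=2$.

*Proof:* By Lemma 10, the numbers in Lemma 12 are values of $\partial x_n/\partial y_n$ on open subsets of the cube. By Lemma 9, they have a common denominator at most $(Q2^{Cn})^Q$, where $Q=(1+s/L)^L$. This integer is divisible by every prime in $[p_0,2^{c_1n}]$. For large $n$, Chebyshev's estimate gives at least $2^{c_1n/2}$ such primes. Hence

$$Q(\log_2Q+Cn)\ge2^{c_1n/2}$$

and (17) follows with $c=c_1/3$. ■

By (17), an exact network with $O(n)$ neurons needs depth $\Omega(n)$, and one of polynomial size needs depth $\Omega(n/\log n)$. At the depth of Theorem 1, it needs $2^{\Omega(n/\log n)}$ neurons.

The bound also limits discrete-time recurrent ReLU networks. Suppose that one with $s$ neurons and a fixed initial state returns the exact trend after $T$ synchronous updates, for every input in the cube. Unrolling it gives $(1+s)^T\ge2^{cn}$.

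## VI. Conclusion

The FLSA can be solved exactly without feedback, in logarithmic depth, with a number of neurons within a factor $O(\log\log n)$ of the minimum. Nearly linear size and polylogarithmic depth also suffice on graphs of bounded treewidth. For differences of any fixed higher order, exact networks of polynomial size must have nearly linear depth, whatever their weights.

Two questions remain open here. The first is whether $O(n)$ neurons suffice for the FLSA. The second is whether trend filtering has exact networks of polynomial size when depth and weights are unrestricted. Theorem 3 does not exclude such networks, and it makes no claim about approximate solutions.

## References

[1] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight, "Sparsity and smoothness via the fused lasso," *J. Roy. Stat. Soc. B*, vol. 67, no. 1, pp. 91–108, 2005.

[2] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

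[3] D. Tank and J. J. Hopfield, "Simple 'neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit," *IEEE Trans. Circuits Syst.*, vol. 33, no. 5, pp. 533–541, 1986.

[4] Y. Xia, H. Leung, and J. Wang, "A projection neural network and its application to constrained optimization problems," *IEEE Trans. Circuits Syst. I*, vol. 49, no. 4, pp. 447–458, 2002.

[5] M. Mohammadi, "A compact neural network for fused lasso signal approximator," *IEEE Trans. Cybern.*, vol. 51, no. 8, pp. 4327–4336, 2021.

[6] S.-J. Kim, K. Koh, S. Boyd, and D. Gorinevsky, "$\ell_1$ trend filtering," *SIAM Rev.*, vol. 51, no. 2, pp. 339–360, 2009.

[7] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *Proc. ICML*, 2010.

[8] H. Cherkaoui, J. Sulam, and T. Moreau, "Learning to solve TV regularised problems with unrolled algorithms," in *Proc. NeurIPS*, 2020.

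[9] L. Condat, "A direct algorithm for 1-D total variation denoising," *IEEE Signal Process. Lett.*, vol. 20, no. 11, pp. 1054–1057, 2013.

[10] N. A. Johnson, "A dynamic programming algorithm for the fused lasso and $L_0$-segmentation," *J. Comput. Graph. Stat.*, vol. 22, no. 2, pp. 246–260, 2013.

[11] C. Hertrich and L. Sering, "ReLU neural networks of polynomial size for exact maximum flow computation," *Math. Program.*, doi: 10.1007/s10107-024-02096-x.

[12] "Virtual extended formulations from efficient optimization," arXiv:2612.21167, 2026.

[13] S. Chatterjee, "Minmax trend filtering: Generalizations of total variation denoising via a local minmax/maxmin formula," arXiv:2410.03041, 2024.

[14] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, "Two ReLU layers is all you need," arXiv:2610.28587, 2026.

[15] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

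[16] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.

[17] N. Krishnan and E. Mossel, "Depth lower bounds for ReLU networks with binary inputs," arXiv:2606.18540, 2026.

[18] G. Averkov, C. Hojny, and M. Merkert, "On the expressiveness of rational ReLU neural networks with bounded depth," in *Proc. ICLR*, 2025.

[19] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Ann. Appl. Stat.*, vol. 1, no. 2, pp. 302–332, 2007.

[20] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, no. 4, pp. 686–701, 2001.

[21] O. Berkman, B. Schieber, and U. Vishkin, "A fast parallel algorithm for finding the convex hull of a sorted point set," *Int. J. Comput. Geom. Appl.*, vol. 6, no. 2, pp. 231–241, 1996.

[22] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, pp. 58–75, 2005.

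[23] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, pp. 363–377, 1964.

[24] H. L. Bodlaender and T. Hagerup, "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM J. Comput.*, vol. 27, no. 6, pp. 1725–1746, 1998.

[25] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, no. 1, pp. 1–19, 1983.

[26] A. Salehi Golsefidy and P. P. Varjú, "Expansion in perfect groups," *Geom. Funct. Anal.*, vol. 22, no. 6, pp. 1832–1891, 2012; arXiv:1108.4900.

[27] J. Bourgain and A. Gamburd, "Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$," *Ann. Math.*, vol. 167, no. 2, pp. 625–642, 2008.
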